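# The Exact Convergence Exponent of the Projected Kernel Stochastic Gradient Algorithm under Rough Pointwise Constraints

Claude

*Autonomous unpublished manuscript*

Barty, Roy and Strugarek solve closed loop problems by spreading each sampled gradient with a kernel of shrinking bandwidth, and projecting the result. We determine how fast this algorithm can be made to converge. The observation is uniform on the $m$-dimensional torus, the cost is smooth and strongly convex with condition number $\kappa>1$, and the pointwise constraint sets are rigid images of one convex set. The data have smoothness $\alpha$ in $L^2$, with $0<\alpha\le1$ and $\alpha<m/2$. For controls of dimension at least four, the best exponent of the root mean square error is
$$r_*=\frac{\alpha}{2\alpha+m\,\dfrac{(\kappa+3)^2}{8(\kappa+1)}}.$$
The condition number thus multiplies the dimension in the nonparametric exponent $\alpha/(2\alpha+m)$.

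A Gaussian kernel achieves the error $t^{-r_*+o(1)}$, with no assumption on the iterates. On one explicit quadratic problem, no larger exponent is achieved by any Schwartz convolution kernel with deterministic, vanishing, nonsummable stepsizes and deterministic nonincreasing bandwidths.

On the same problem, the Gaussian kernel with stepsizes $t^{-\sigma}$ and bandwidths $t^{-\beta}$, where $0<m\beta<\sigma<1$, produces almost surely unbounded iterates.

*Key words*: Closed Loop Problems; Kernel Stochastic Gradient; Projection; Lower Bounds

*MSC Subject Classification*: Primary: 62L20; Secondary: 90C15, 62G08

## 1. Introduction

The unknown of a closed loop problem is a function of the observation, and one sample reveals the gradient of the cost at one point only. A natural remedy is to apply this gradient to a whole neighbourhood through a kernel, and to let the neighbourhood shrink. No grid or basis has to be chosen in advance.

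The idea goes back to the recursive regression estimates of Révész [Ré73, Ré77]. Their consistency is studied in [GW97] and their rates in [MPS09], and [NK24] treats constrained recursive estimates. For least squares with a fixed reproducing kernel, optimal rates are given in [DB16]. Projected stochastic gradients in Hilbert space are analysed in [GP19]. The benchmark for a function of $m$ variables with smoothness $\alpha$ is the error $t^{-\alpha/(2\alpha+m)}$ after $t$ samples [St82]. For a well tuned method, one expects the conditioning of the cost to affect only the constant.

Our starting point is the algorithm of Barty, Roy and Strugarek [BRS09], which combines a shrinking kernel with a projection. In [BRS07, Section 3.4], they derive its convergence from a general theorem on perturbed subgradients. Their hypothesis (24) asks that the kernel reproduce the gradient *at the current iterate* up to an error of the order of the bandwidth. This is a hypothesis on the trajectory. It leaves open what can be guaranteed from the data alone, and at what rate.

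We answer this question for a class of pointwise constraints. In finite dimension, it is known that a preconditioned gradient step followed by a Euclidean projection need not be a descent step [Be82]. Here the preconditioner tends strongly to the identity, so one might expect the defect to disappear. We show that it persists wherever the constraints vary faster than the kernel can resolve, and that it changes the exponent of convergence.

Let $0<\mu<L$ be the bounds on the curvature of the cost. Throughout the paper,
$$\kappa=\frac L\mu,\quad a=\frac{L+\mu}2,\quad b=\frac{L-\mu}2,\quad \lambda=\frac{b^2}{4a},\quad r_*=\frac{\alpha}{2\alpha+m(1+\lambda/\mu)}.\tag{1}$$
Note that $1+\lambda/\mu=(\kappa+3)^2/(8(\kappa+1))$. Informally, if $\Gamma$ is the sum of the first $t$ stepsizes and $h$ is the bandwidth, three errors compete:
$$e^{-\mu\Gamma},\qquad (th^m)^{-1/2},\qquad h^\alpha e^{\lambda\Gamma}.$$
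The first two are the usual optimization and sampling errors. The third is the smoothing bias, amplified by the projection. Balancing them gives $r_*$. For $m=3$, $\alpha=1$ and $\kappa=100$, the exponent falls from $1/5$ to about $1/41$.

Section 2 collects three lemmas. Section 3 states the algorithm, proves the upper bound and compares it with known results. Section 4 constructs the problem which gives the matching lower bound when $\alpha<m/2$, and applies it to power stepsizes.

## 2. Auxiliary lemmas

Let $\mathbb T=\mathbb R^m/\mathbb Z^m$, and let $|\xi|$ be the distance from $\xi\in\mathbb T$ to $0$. On functions, $\|\cdot\|$ is the $L^2(\mathbb T)$ norm. The letters $c,C$ denote positive constants which may change from line to line.

A *kernel* is a real Schwartz function $k$ on $\mathbb R^m$ with $\int k=1$. It may change sign. For $0<h\le1$, put
$$k_h(\xi)=\sum_{n\in\mathbb Z^m}h^{-m}k\big((\xi+n)/h\big),$$
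and let $K_h$ be the convolution with $k_h$ on $\mathbb T$. It multiplies the $n$-th Fourier coefficient by $\hat k(hn)$. For all $l,N$,
$$|\nabla^lk_h(\xi)|\le C_{l,N}\,h^{-m-l}(1+|\xi|/h)^{-N}.\tag{2}$$
In particular, $\|k_h\|^2\le Ch^{-m}$.

The first lemma explains the constant $\lambda$, which comes from Strang's bounds on Jordan products [St62].

**Lemma 2.1** *Let $d,g$ be vectors of a Hilbert space with $\|g-ad\|\le b\|d\|$, and let $\mathcal K$ be self-adjoint with $0\le\mathcal K\le I$. Then, for $\gamma\ge0$,*

*(i) $\|d-\gamma\mathcal Kg\|\le(1+\lambda\gamma+L^2\gamma^2)\|d\|$;*

*(ii) $\|d-\gamma g\|\le(1-\mu\gamma)\|d\|$ if $a\gamma\le1$.*

Proof. Since $\mathcal K^2\le\mathcal K$,
$$\langle d,\mathcal Kg\rangle\ge a\|\mathcal Kd\|^2-b\|\mathcal Kd\|\|d\|\ge-\lambda\|d\|^2.$$
As $\|\mathcal Kg\|\le L\|d\|$, expanding the square gives (i). For (ii), write $d-\gamma g=(1-a\gamma)d-\gamma(g-ad)$. □

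If $F$ is the $L$-Lipschitz gradient of a $\mu$-strongly convex function, then $F-aI$ is $b$-Lipschitz. The lemma therefore applies to $d=u-u'$ and $g=F(u)-F(u')$. The next lemma is a form of Chung's lemma [Ch54].

**Lemma 2.2** *Let $\theta_1<\theta_2$, $M\ge0$ and $s\ge\max(1,2|\theta_1|)$. If nonnegative numbers satisfy $v_{t+1}\le(1+\theta_1/t)v_t+Mt^{\theta_2-1}$ for $s\le t<T$, then*
$$v_T\le C\big((T/s)^{\theta_1}v_s+MT^{\theta_2}\big),$$
*where $C$ depends only on $\theta_1,\theta_2$.*

Proof. Iterate the inequality, and use $\prod_{i\le t<T}(1+\theta_1/t)\le C(T/i)^{\theta_1}$. □

The last lemma concerns a phase which oscillates faster and faster near the origin. For $0<\alpha<m/2$, define
$$\varpi(s)=s^{\frac m{2\alpha}-1}\Big(\log\frac{3m}s\Big)^{1/\alpha},\qquad \psi(\xi)=\int_{|\xi|}^1\frac{ds}{s\,\varpi(s)},\qquad\psi(0)=0.\tag{3}$$
Fix a smooth $\chi:\mathbb R^m\to[0,1]$, equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge3$. For small $R$, regard $\chi_R=\chi(\cdot/R)$ as a function on $\mathbb T$.

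**Lemma 2.3** *Let $2\alpha/m<\vartheta<1$. For every $N$ and all small $h$,*

*(i) $\|K_h(\chi_Re^{-i\psi})\|_\infty\le C_Nh^N$ whenever $h\le R\le h^\vartheta$;*

*(ii) $|K_h(e^{-i\psi})(\xi)|\le C_Nh^N$ whenever $|\xi|\le h^\vartheta$.*

Proof. We use the standard nonstationary phase argument. Let $\mathcal D=z\cdot\nabla$, and write $\varpi$ for $\varpi(|z|)$. Then $\mathcal D\psi=-1/\varpi$ and $|\mathcal D^l\varpi|\le C_l\varpi$. For $f(z)=k_h(\xi-z)\chi_R(z)$, integration by parts gives
$$\int fe^{-i\psi}=i\int\big[(m+\mathcal D)(\varpi f)\big]e^{-i\psi}.$$
The boundary term on $|z|=\varepsilon$ is $O(\varepsilon^m)$, and the same holds when the operation is repeated. By (2), $|\mathcal D^lf|\le C_lh^{-m}(R/h)^l$. After $n$ repetitions, the integral is therefore bounded by
$$C_nh^{-m}\Big(\frac Rh\sup_{s\le3R}\varpi(s)\Big)^n.$$
The expression in parentheses is at most $h^{\vartheta m/(2\alpha)-1-o(1)}$, a positive power of $h$. This proves (i).

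For (ii), take $R=h^\vartheta$. If $|\xi|\le R$, the support of $1-\chi_R$ is at distance at least $R$ from $\xi$. By (2), its contribution is smaller than any power of $h$. □

## 3. Closed Loop Problems

### 3.1 Algorithm

Let $\boldsymbol\xi$ be uniform on $\mathbb T$, and let $\boldsymbol\zeta$ be an independent noise which the controller does not observe. We consider
$$\min_{x\in L^2(\mathbb T;\mathbb R^p)}\mathbb E\,j(x(\boldsymbol\xi),\boldsymbol\xi,\boldsymbol\zeta)\qquad\text{s.t. }x(\xi)\in U(\xi)\text{ a.e.}\tag{4}$$
All data are measurable, and $j$ is convex and differentiable in its first argument.

**Definition 3.1 (Problem class)** *Let $0<\alpha\le1$ and $B>0$. Problem (4) belongs to $\mathcal P(\alpha,\mu,L,B)$ if the following hold.*

*(A1) For each $\xi$, the function $J(\cdot,\xi)=\mathbb Ej(\cdot,\xi,\boldsymbol\zeta)$ is $\mu$-strongly convex, with $L$-Lipschitz gradient $F(\cdot,\xi)=\mathbb E\nabla j(\cdot,\xi,\boldsymbol\zeta)$. Moreover, $|J(0,\xi)|\le B$ and $\mathbb E|\nabla j(u,\xi,\boldsymbol\zeta)|^2\le B^2(1+|u|)^2$.*

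*(A2) $U(\xi)=\bar u(\xi)+Q(\xi)U_0$, where $U_0\ni0$ is closed and convex, $Q(\xi)$ is orthogonal, and $|\bar u(\xi)|\le B$.*

*(A3) For each $\delta\in\mathbb T$ there is a function $D_\delta$ with $\|D_\delta\|\le B|\delta|^\alpha$ such that, for almost all $\xi$ and all $u$,*
$$|\bar u(\xi+\delta)-\bar u(\xi)|+|Q(\xi+\delta)-Q(\xi)|\le D_\delta(\xi),$$
$$|F(u,\xi+\delta)-F(u,\xi)|\le D_\delta(\xi)(1+|u|).$$

Assumption (A2) covers fixed convex sets, moving lower bounds, and rotating subspaces or half-spaces. The solution $x^*$ minimizes $J(\cdot,\xi)$ over $U(\xi)$ pointwise. It is bounded, since $\mu|x^*-\bar u|\le|F(\bar u,\cdot)|$.

**Definition 3.2 (Tuning)** *A tuning consists of a kernel $k$, deterministic stepsizes $\gamma_t>0$ with $\gamma_t\to0$ and $\sum\gamma_t=\infty$, and deterministic nonincreasing bandwidths $h_t\in(0,1]$.*

We abbreviate $k_{h_t}$ and $K_{h_t}$ to $k_t$ and $K_t$. The symbol $\Pi$ denotes Euclidean projection.

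**Algorithm 3.1** *Start from $x_1=\bar u$. Step $t\ge1$:*

- *Draw an independent copy $(\boldsymbol\xi_{t+1},\boldsymbol\zeta_{t+1})$ of $(\boldsymbol\xi,\boldsymbol\zeta)$.*
- *For all $\xi$, set*
$$x_{t+1}(\xi)=\Pi_{U(\xi)}\Big(x_t(\xi)-\gamma_tk_t(\xi-\boldsymbol\xi_{t+1})\,\nabla j\big(x_t(\boldsymbol\xi_{t+1}),\boldsymbol\xi_{t+1},\boldsymbol\zeta_{t+1}\big)\Big).$$

This is Algorithm 3.2 of [BRS07] for the random variable $(\boldsymbol\xi,\boldsymbol\zeta)$, with the measurability constraint that $x$ does not depend on $\zeta$. Indeed, by their Proposition 3.1, the projection first integrates out $\zeta$ and then acts pointwise. With $\epsilon_t=h_t^m$ and $\eta_t=h_t$, their stepsize conditions read
$$\sum\gamma_t=\infty,\qquad\sum\gamma_th_t<\infty,\qquad\sum\gamma_t^2h_t^{-m}<\infty.\tag{5}$$
We write $\mathcal E_t=\mathbb E\|x_t-x^*\|^2$, and $\mathcal F_t$ for the $\sigma$-field of the draws of index at most $t$.

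### 3.2 Convergence Proof

**Theorem 3.1 (Upper bound)** *(i) Assume that $k(z)=e^{-\pi|z|^2}$.*

*(ii) Assume that, with $\beta=(1-2r_*)/m$ and $t_n=2^{n^2}$ for $n\ge0$,*
$$\gamma_t=\frac{r_*}{\mu t},\qquad h_t=t_n^{-\beta}\quad\text{for }t_n\le t<t_{n+1}.$$

*Then for every $\varepsilon>0$ there is a constant $C$ such that, for all problems in $\mathcal P(\alpha,\mu,L,B)$ and all $t$,*
$$\mathbb E\|x_t-x^*\|^2\le Ct^{-2r_*+\varepsilon}.$$

Proof. We bound in turn the pointwise size of the iterates, their modulus of continuity, and the error. All constants are uniform over the class. Put $r=r_*$ and $\ell=\lambda r/\mu$. By (1),
$$\lambda\gamma_t=\ell/t,\qquad\alpha\beta=r+\ell,\qquad t^{-\beta}\le h_t\le t^{-\beta+o(1)},\qquad\gamma_t^2h_t^{-m}\le Ct^{-1-2r}.\tag{6}$$

We first make the constraint set constant. Define
$$z_t=Q^\top(x_t-\bar u),\qquad G(z)=Q^\top F(\bar u+Qz,\cdot),\qquad\mathcal K_t=Q^\top K_tQ.$$
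Then $z_1=0$ and $z_{t+1}=\Pi_{U_0}(z_t-\gamma_tg_t)$, where
$$g_t(\xi)=k_t(\xi-\boldsymbol\xi_{t+1})\,Q(\xi)^\top\nabla j\big(x_t(\boldsymbol\xi_{t+1}),\boldsymbol\xi_{t+1},\boldsymbol\zeta_{t+1}\big),\qquad\mathbb E(g_t|\mathcal F_t)=\mathcal K_tG(z_t).$$
Since $0\le\hat k\le1$, we have $0\le\mathcal K_t\le I$. Lemma 2.1 applies to increments of $G$.

Two elementary inequalities will be used repeatedly. If $d$ is $\mathcal F_t$-measurable, then
$$\mathbb E\|d-\gamma g\|^2\le\mathbb E\|d-\gamma\mathbb E(g|\mathcal F_t)\|^2+\gamma^2\mathbb E\|g\|^2.\tag{7}$$
For fixed $\theta_1\in\mathbb R$ and $\varepsilon>0$, and for large $t$, Young's inequality gives
$$\Big(\big(1+\tfrac{\theta_1}t+O(t^{-2})\big)X+\tfrac Yt\Big)^2\le\Big(1+\frac{2\theta_1+\varepsilon}t\Big)X^2+\frac CtY^2.\tag{8}$$
The recursions below are written for large $t$. For the finitely many remaining steps they hold with larger constants.

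*Step 1: pointwise moments.* Let $N_t=1+\sup_\xi\mathbb E|z_t(\xi)|^2$. We claim that, for every $\varepsilon>0$,
$$N_t\le Ct^{2\ell+\varepsilon}.\tag{9}$$
To transfer Lemma 2.1 from $L^2$ to single points, we use exponential weights in the manner of [CT73].

Fix a stage $s=t_n\le t<t_{n+1}$, with bandwidth $h$, and a point $\xi_0$. Let $w(\xi)=e^{-\theta|\xi-\xi_0|/h}$, with $0<\theta\le1$. The Gaussian kernel satisfies $k_h(\xi)\le Ch^{-m}e^{-2|\xi|/h}$. Hence the operator $w\mathcal K_tw^{-1}-\mathcal K_t$ has norm at most
$$\int k_h(\delta)\big(e^{\theta|\delta|/h}-1\big)d\delta\le C\theta.$$
Apply Lemma 2.1(i) to $d=wz_t$ and $g=w(G(z_t)-G(0))$, and use $|\mathcal K_tG(0)|\le C$. If $\theta$ is small enough, independently of $n$ and $\xi_0$, we obtain
$$\|w(z_t-\gamma_t\mathcal K_tG(z_t))\|\le\Big(1+\frac{\ell+\varepsilon}t+O(t^{-2})\Big)\|wz_t\|+\frac Ct\|w\|.$$

Put $V_t=1+\mathbb E\|wz_t\|^2/\|w\|^2$. Since $\int w(\xi)^2k_h(\xi-\xi')^2d\xi\le Ch^{-m}w(\xi')^2$, we have $\mathbb E\|wg_t\|^2\le Ch^{-m}\|w\|^2V_t$. Also $|z_{t+1}|\le|z_t-\gamma_tg_t|$ pointwise, because $0\in U_0$. Thus (6)–(8) give
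$$V_{t+1}\le\Big(1+\frac{2\ell+4\varepsilon}t\Big)V_t+\frac Ct.$$
As $V_s\le N_s$, Lemma 2.2 yields $V_t\le C(t/s)^{2\ell+5\varepsilon}N_s$.

Next, $k_h(\xi_0-\cdot)\le Ch^{-m}w^2$ and $\|w\|^2\le Ch^m$. With Jensen's inequality, these bounds imply
$$\mathbb E|\mathcal K_tG(z_t)(\xi_0)|^2\le CV_t,\qquad\mathbb E|g_t(\xi_0)|^2\le Ch^{-m}V_t.$$
By (7) and (8), $v_t=\mathbb E|z_t(\xi_0)|^2$ satisfies $v_{t+1}\le(1+\varepsilon/t)v_t+CV_t/t$. Applying Lemma 2.2 and taking the supremum over $\xi_0$, we get
$$N_t\le C_1(t/t_n)^{2\ell+5\varepsilon}N_{t_n}\qquad(t_n\le t\le t_{n+1}),$$
with $C_1$ independent of $n$. Only $O(\sqrt{\log t})$ stages begin before time $t$, so the factors $C_1$ contribute $t^{o(1)}$. This proves (9).

*Step 2: modulus of continuity.* Let $\tau=\tau_\delta$ be the translation by $\delta$, and put
$$S_t=\sup_{\delta\ne0}|\delta|^{-2\alpha}\mathbb E\|\tau_\delta z_t-z_t\|^2,\qquad M_t=1+\max_{i\le t}\mathcal E_i.$$
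Assumptions (A1)–(A3) give $|\tau G(z)-G(\tau z)|\le CD_\delta(1+|\tau z|)$. With $f=\tau G(z_t)$, we can write
$$\tau\mathcal K_tG(z_t)-\mathcal K_tG(z_t)=\mathcal K_t\big(G(\tau z_t)-G(z_t)\big)+e_t,$$
where
$$e_t=(\tau Q-Q)^\top K_t\big((\tau Q)f\big)+Q^\top K_t\big((\tau Q-Q)f\big)+\mathcal K_t\big(f-G(\tau z_t)\big).$$
Both $f$ and $K_t((\tau Q)f)$ have second moment at most $CN_t$ at every point. Since $D_\delta$ is deterministic, it follows that $\mathbb E\|e_t\|^2\le C|\delta|^{2\alpha}N_t$.

By (2), $\|\tau k_t-k_t\|^2\le Ch_t^{-m}\min(1,|\delta|/h_t)^2$. Therefore
$$\mathbb E\|\tau g_t-g_t\|^2\le C|\delta|^{2\alpha}h_t^{-m}\big(h_t^{-2\alpha}M_t+N_t\big).$$
The projection onto $U_0$ is nonexpansive and commutes with $\tau$. By (6), $\gamma_t^2h_t^{-m-2\alpha}\le Ct^{2\ell-1}$. Lemma 2.1(i) and (7)–(9) now give
$$S_{t+1}\le\Big(1+\frac{2\ell+\varepsilon}t\Big)S_t+Ct^{2\ell+2\varepsilon-1}M_t.$$
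Since $S_1=0$ and $M_t$ is nondecreasing, Lemma 2.2 yields
$$S_t\le Ct^{2\ell+2\varepsilon}M_t.\tag{10}$$

*Step 3: the error.* For any $f$, Jensen's inequality gives $\|f-K_tf\|^2\le\int k_t(\delta)\|\tau_\delta f-f\|^2d\delta$. Take $f=QG(z_t)$. By (6), (9) and (10),
$$\mathbb E\|(I-\mathcal K_t)G(z_t)\|^2\le Ch_t^{2\alpha}(S_t+N_t)\le Ct^{-2r+3\varepsilon}M_t.$$
The function $z^*=Q^\top(x^*-\bar u)$ satisfies $z^*=\Pi_{U_0}(z^*-\gamma_tG(z^*))$, and $\mathbb E\|g_t\|^2\le Ch_t^{-m}M_t$. Lemma 2.1(ii), (7) and (8) give
$$\mathcal E_{t+1}\le\Big(1-\frac{2r-\varepsilon}t\Big)\mathcal E_t+Ct^{-2r+3\varepsilon-1}M_t.$$
Hence $\mathcal E_t\le Ct^{-2r+3\varepsilon}M_t$. When $3\varepsilon<2r$, this implies $\mathcal E_t\le M_t/2$ beyond a fixed index. So $M_t$ is bounded, and the theorem follows. □

**Remark 3.1 (Stepsizes)** *By (6), this tuning satisfies (5). The bandwidth is held constant over long stages because Step 1 loses a constant factor at each change.*

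### 3.3 Comparison with existing results

Unlike the result of [BRS07], Theorem 3.1 assumes nothing about the trajectory and gives a rate. In exchange, it concerns the class of Definition 3.1.

Its exponent is below $\alpha/(2\alpha+m)$, although this class is no harder than regression. To see this, replace $x_t(\boldsymbol\xi_{t+1})$ by $x_t(\xi)$ in Algorithm 3.1. This is the pointwise scheme of [Ré77], and its analysis is classical (see [MPS09, NK24]). We recall the argument in our setting.

Take the Gaussian kernel, $\gamma_t=1/(\mu t)$ and $h_t=t^{-1/(2\alpha+m)}$. The mean direction is given by $F_t(u,\cdot)=K_tF(u,\cdot)$, which is again the $L$-Lipschitz gradient of a $\mu$-strongly convex function of $u$. By (A3), $\|F_t(x^*,\cdot)-F(x^*,\cdot)\|\le Ch_t^\alpha$. The sampled direction has second moment at most $Ch_t^{-m}(1+\mathcal E_t)$. Lemma 2.1(ii), (7) and (8) give, for large $t$,
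$$\mathcal E_{t+1}\le(1-1/t)\mathcal E_t+Ct^{-1-2\alpha/(2\alpha+m)}.$$
Thus $\mathcal E_t=O(t^{-2\alpha/(2\alpha+m)})$ for every $\kappa$. The lower bound of the next section therefore separates two recursions which differ only in where the current control is evaluated.

## 4. A Worst Case Problem

### 4.1 Construction

From now on, $0<\alpha\le1$ and $\alpha<m/2$. We take $p=4$, with canonical basis $e_1,\dots,e_4$. For larger $p$, it suffices to constrain the additional coordinates to zero. With $\psi$ from (3), put
$$c_0=\frac b{2a},\qquad v(\xi)=c_0e_1+\sqrt{1-c_0^2}\,\big(\cos\psi(\xi)\,e_2+\sin\psi(\xi)\,e_3\big),\qquad \mathbf n(\xi)=\frac{v(\xi)-e_1}{|v(\xi)-e_1|}.$$
Let $f_0(\xi)=\sum_{n\ge1}n^{-3}\cos(2\pi n\xi^1)$, where $\xi^1$ is the first coordinate of $\xi$. Let $\boldsymbol\zeta$ be uniform on $[-\sqrt3,\sqrt3]$, so that it has mean $0$ and variance $1$. The problem is defined by
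$$\begin{aligned}j(u,\xi,\zeta)&=\frac\mu2\,|u-f_0(\xi)e_4|^2+\frac{L-\mu}2\,\langle\mathbf n(\xi),u\rangle^2-\zeta(u_1+u_4),\\ U(\xi)&=\operatorname{span}\{v(\xi),e_4\},\qquad\bar u=0.\end{aligned}\tag{11}$$
Its feasible set is a closed subspace, and its solution is $x^*=f_0e_4$.

**Proposition 4.1** *Problem (11) belongs to $\mathcal P(\alpha,\mu,L,B)$ for all large enough $B$.*

Proof. The Hessian has eigenvalues $\mu$ and $L$, and (A1) follows. For (A2), let $Q(\xi)$ be the rotation of angle $\psi(\xi)$ in the plane $(e_2,e_3)$. The function $f_0$ is Lipschitz and $Q^\top\mathbf n$ is constant, so it suffices to check (A3) for $Q$. We have
$$|Q(\xi+\delta)-Q(\xi)|\le C\min\Big(1,\frac{|\delta|}{|\xi|\varpi(|\xi|)}\Big).$$
For $|\xi|\ge2|\delta|$, this follows from (3). For $|\xi|<2|\delta|$, the minimum is bounded below because $\varpi$ is bounded. Since $\min(1,s)\le s^\alpha$, the right-hand side is at most
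$$C|\delta|^\alpha\,\frac{|\xi|^{-m/2}}{\log(3m/|\xi|)},$$
and the last factor is square integrable. □

Write the error as $x_t-x^*=y_tv+\tilde y_te_4$. Then $y_1=0$, $\tilde y_1=-f_0$, and $\mathcal E_t=\mathbb E\|y_t\|^2+\mathbb E\|\tilde y_t\|^2$.

The Hessian at $\xi'$ maps $v(\xi')$ to $av(\xi')-be_1$. With $\nu=a(1-c_0^2)$, the choice of $c_0$ gives
$$\langle v(\xi),av(\xi')-be_1\rangle=-\lambda+\nu\cos(\psi(\xi)-\psi(\xi')).$$
Algorithm 3.1 therefore becomes
$$y_{t+1}=y_t+\gamma_tk_t(\cdot-\boldsymbol\xi_{t+1})\Big(\big[\lambda-\nu\cos(\psi-\psi(\boldsymbol\xi_{t+1}))\big]y_t(\boldsymbol\xi_{t+1})+c_0\boldsymbol\zeta_{t+1}\Big),\tag{12a}$$
$$\tilde y_{t+1}=\tilde y_t+\gamma_tk_t(\cdot-\boldsymbol\xi_{t+1})\big(-\mu\tilde y_t(\boldsymbol\xi_{t+1})+\boldsymbol\zeta_{t+1}\big).\tag{12b}$$
In particular, $\mathbb E(y_{t+1}|\mathcal F_t)=(I+\gamma_tA_t)y_t$, where
$$A_ty=\lambda K_ty-\nu\operatorname{Re}\big(e^{i\psi}K_t(e^{-i\psi}y)\big).\tag{13}$$
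The norm of $A_t$ is at most $\Lambda=(\lambda+\nu)\int|k|$. Near the origin, the kernel averages out the second term of (13), and the first term amplifies the error.

### 4.2 Lower Bound Proof

**Theorem 4.1 (Lower bound)** *(i) Assume that $0<\alpha\le1$, $\alpha<m/2$ and $\mu<L$.*

*(ii) Assume that Algorithm 3.1 is applied to problem (11), with any tuning in the sense of Definition 3.2.*

*Then, for every $r>r_*$,*
$$\limsup_{t\to\infty}\,t^{2r}\,\mathbb E\|x_t-x^*\|^2=+\infty.$$

Proof. Suppose that $\mathcal E_t\le Ct^{-2r}$ for all $t$. We may assume $r_*<r<1/2$. Put $\beta=(1-2r)/m$ and $\Gamma(s,t)=\sum_{s<i<t}\gamma_i$. We extract restrictions on the tuning from (12b), and show that (12a) is incompatible with them.

*Step 1: the bandwidth decays polynomially.* The Fourier coefficient of $\mathbb E\tilde y_t$ at the frequency $\bar n=(n,0,\dots,0)$, $n\ge1$, is
$$-\frac1{2n^3}\prod_{i<t}\big(1-\mu\gamma_i\hat k(h_i\bar n)\big).$$
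Take $n=\lceil t^{r/6}/h_t\rceil$. Then $h_in\ge t^{r/6}$ for all $i<t$. Since $\hat k$ decays faster than any power, the product tends to $1$. Hence $n^{-3}\le Ct^{-r}$, which gives
$$h_t\le Ct^{-r/6}.\tag{14}$$

*Step 2: lower bounds on the bandwidth and on the stepsizes.* Let $\hat y_T(n)$ be the Fourier coefficient of $\tilde y_T$ at $n\in\mathbb Z^m$. For $s<T$, successive conditioning in (12b) gives
$$\mathbb E\big[\hat y_T(n)\,\boldsymbol\zeta_{s+1}e^{2\pi i\,n\cdot\boldsymbol\xi_{s+1}}\big]=\gamma_s\hat k(h_sn)\prod_{s<t<T}\big(1-\mu\gamma_t\hat k(h_tn)\big).$$
For fixed $n$, the variables $\boldsymbol\zeta_{s+1}e^{2\pi i\,n\cdot\boldsymbol\xi_{s+1}}$ are orthonormal. By Bessel's inequality,
$$\mathcal E_T\ge\sum_n\sum_{s<T}\gamma_s^2|\hat k(h_sn)|^2\prod_{s<t<T}\big|1-\mu\gamma_t\hat k(h_tn)\big|^2.\tag{15}$$

For large $T$, let $T^-$ be the largest index such that $\sum_{T^-\le t<T}\gamma_t\ge1$. Then $T^-\to\infty$, and this sum is eventually at most $2$. Keep only the terms $s\ge T^-$ in (15). Their products are bounded below by a positive constant. As $\hat k(0)=1$, we have $\sum_n|\hat k(h_sn)|^2\ge ch_s^{-m}\ge ch_{T^-}^{-m}$. By Cauchy–Schwarz, $\sum_{T^-\le s<T}\gamma_s^2\ge1/T$. So $\mathcal E_T\ge c/(Th_{T^-}^m)$, and
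$$h_t\ge cT^{-\beta}\qquad\text{for all }t\le T^-.\tag{16}$$

Now fix an integer $P>3/r$. Since $\sum\gamma_s=\infty$, infinitely many $s$ satisfy $\gamma_s\ge s^{-2}$. In the rest of the proof, $s$ tends to infinity along these indices, and $T=s^P$. The single term $(n,s)$ with $n=0$ in (15) gives $\prod_{s<t<T}(1-\mu\gamma_t)\le CT^{2/P-r}$. Since $\gamma_t\to0$, for large $s$ we have
$$\mu\,\Gamma(s,T)\ge(r-3/P)\log T.\tag{17}$$
In particular, $T^->s$.

*Step 3: amplification.* For $t>s$, define
$$Y_t=(I+\gamma_{t-1}A_{t-1})\cdots(I+\gamma_{s+1}A_{s+1})\mathbf 1,\qquad\Theta_t=\prod_{s<i<t}(1+\lambda\gamma_i),$$
where $\mathbf 1$ is the constant function. By (12a), $\mathbb E(\boldsymbol\zeta_{s+1}y_t)=c_0\gamma_sY_t$. Cauchy–Schwarz then gives
$$\|Y_t\|\le Cs^2t^{-r}.\tag{18}$$

Fix $\vartheta\in(2\alpha/m,1)$ and $C_0>0$, and put $\alpha'=\vartheta m/2$. We claim that, for large $s$,
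$$\|Y_t\|\ge c\,\Theta_th_t^{\alpha'}\qquad\text{whenever }t>s\text{ and }\Gamma(s,t)\le C_0\log s.\tag{19}$$

Choose $\vartheta'\in(2\alpha/m,\vartheta)$. Let $w_t(\xi)=(1+|\xi|/h_t^\vartheta)^{-N}$, with $N$ to be fixed below. The bandwidths are nonincreasing, so $w_{t+1}\le w_t$. Also $w_t(\xi)/w_t(\xi')\le(1+|\xi-\xi'|/h_t^\vartheta)^N$. Consequently, once $s$ is large in terms of $N$,
$$\|w_tA_tf\|_\infty\le(\lambda+\nu)\Big(\int|k(z)|(1+h_t^{1-\vartheta}|z|)^Ndz\Big)\|w_tf\|_\infty\le2\Lambda\|w_tf\|_\infty.$$
The constant $2\Lambda$ does not depend on $N$. Moreover,
$$\|w_t(A_t\mathbf 1-\lambda)\|_\infty\le C_Nh_t^{N(\vartheta-\vartheta')}.$$
For $|\xi|\le h_t^{\vartheta'}$, this is Lemma 2.3(ii). Elsewhere it follows from the size of $w_t$.

The difference $\Delta_t=Y_t-\Theta_t\mathbf 1$ vanishes at $t=s+1$ and satisfies
$$\Delta_{t+1}=(I+\gamma_tA_t)\Delta_t+\gamma_t\Theta_t(A_t\mathbf 1-\lambda).$$
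By induction and (14), in the range of (19),
$$\|w_t\Delta_t\|_\infty\le C_Nh_s^{N(\vartheta-\vartheta')}\,\Theta_t\,\Gamma(s,t)\,e^{2\Lambda\Gamma(s,t)}\le C_N\Theta_t\,s^{(2\Lambda+1)C_0-N(\vartheta-\vartheta')r/6}.$$
Fix $N$ so that the last exponent is negative. On the ball $|\xi|\le h_t^\vartheta$ we have $w_t\ge2^{-N}$, and hence $Y_t\ge\Theta_t/2$ for large $s$. This ball has volume $ch_t^{2\alpha'}$, which proves (19).

*Step 4: conclusion.* Take $C_0=3P/\lambda$. Note that $\log\Theta_t=(\lambda-o(1))\Gamma(s,t)$ uniformly in $t$, and that $\alpha'\beta<1/2$.

Suppose that $\lambda\Gamma(s,T^-)\ge2\log T$. Apply (19) and (16) at the first $t$ with $\lambda\Gamma(s,t)\ge2\log T$. This gives $\|Y_t\|\ge T^{3/2-o(1)}$, whereas (18) gives $\|Y_t\|\le CT$. For large $s$ we therefore have $\lambda\Gamma(s,T^-)<2\log T$, and (19) applies at $t=T^-$.

The stepsizes between $T^-$ and $T$ add up to at most $2$. Thus $\|Y_T\|\ge c\|Y_{T^-}\|$ and $\Gamma(s,T^-)\ge\Gamma(s,T)-2$. Combining (16)–(19),
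$$T^{(\lambda/\mu)(r-3/P)-\alpha'\beta-o(1)}\le\|Y_T\|\le CT^{2/P-r}.$$
Compare the exponents, and then let $P\to\infty$ and $\alpha'\downarrow\alpha$. We obtain
$$r\,(1+\lambda/\mu)\le\alpha(1-2r)/m.$$
This says that $r\le r_*$, a contradiction. □

**Remark 4.1 (Knowledge of the problem)** *The problem is fixed before the tuning is chosen. Neither full knowledge of its data nor a Schwartz kernel of higher order improves the exponent.*

### 4.3 Application to power stepsizes

With the usual power stepsizes, the amplification destroys convergence altogether.

**Theorem 4.2 (Divergence)** *(i) Assume that Algorithm 3.1 is applied to problem (11), with $k(z)=e^{-\pi|z|^2}$.*

*(ii) Assume that $\gamma_t=\gamma_1t^{-\sigma}$ and $h_t=h_1t^{-\beta}$, where $0<m\beta<\sigma<1$.*

*Then $t^{-N}\|x_t\|\to\infty$ in probability for every $N$. In particular, $(x_t)$ is almost surely unbounded.*

Proof. Fix $N\ge0$. For large $T$, let $s$ be the largest index such that $\lambda\sum_{s\le t<T}\gamma_t\ge(N+4)\log T$. Since $\sigma<1$, we have $s/T\to1$. In this proof, put $\Theta_t=\prod_{s\le i<t}(1+\lambda\gamma_i)$, so that $\Theta_T=T^{N+4+o(1)}$.

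Fix $\vartheta\in(2\alpha/m,1)$, and let $R=h_T^\vartheta$ and $\varphi=\chi_R/\|\chi_R\|$. Then $\|K_t\varphi-\varphi\|\le Ch_t/R$. By Lemma 2.3(i), there is $\varepsilon>0$ such that, for $s\le t<T$,
$$\|K_t\varphi-\varphi\|+\|A_t\varphi-\lambda\varphi\|+\gamma_th_t^{-m}\le CT^{-\varepsilon}.\tag{20}$$
By (13), $A_t$ is self-adjoint with $-\nu I\le A_t\le\lambda I$. Hence $\|I+\gamma_tA_t\|\le1+\lambda\gamma_t$ for large $T$.

Let $W_t$ solve (12a) from $W_s=0$, with each $\boldsymbol\zeta_{t+1}$ replaced by $\varphi(\boldsymbol\xi_{t+1})$. Put $Z_t=W_t-(c_0/\lambda)(\Theta_t-1)\varphi$. Then
$$\mathbb E(Z_{t+1}|\mathcal F_t)=(I+\gamma_tA_t)Z_t+\gamma_tc_0\Big(\frac{\Theta_t-1}\lambda(A_t\varphi-\lambda\varphi)+K_t\varphi-\varphi\Big).$$
The conditional variance of $Z_{t+1}$ is at most $C\gamma_t^2h_t^{-m}(\|Z_t\|^2+\Theta_t^2)$. By (20), the ratio $q_t=\mathbb E\|Z_t\|^2/\Theta_t^2$ satisfies
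$$1+q_{t+1}\le(1+C\gamma_tT^{-\varepsilon})(1+q_t),\qquad q_s=0.$$
The stepsizes in this window add up to $O(\log T)$, so $q_T\to0$. Thus $\langle\varphi,W_T\rangle\ge c\Theta_T$ with probability tending to one.

By linearity of (12a),
$$\langle\varphi,y_T\rangle=d+\sum_{s\le t<T}d_t\boldsymbol\zeta_{t+1},\qquad\langle\varphi,W_T\rangle=\sum_{s\le t<T}d_t\varphi(\boldsymbol\xi_{t+1}).$$
Here the $d_t$ depend only on the observations $(\boldsymbol\xi_i)$, and $d$ depends only on these and on the earlier noises. Since $|\varphi|\le CR^{-m/2}\le CT$, we have $\max_t|d_t|\ge c\Theta_TT^{-2}$ with probability tending to one.

Condition on the observations, and then on all noises except the one with the largest coefficient. That noise is uniform, so the conditional probability that $|\langle\varphi,y_T\rangle|\le T^{N+1}$ is at most $T^{N+1}/\max_t|d_t|$. On the preceding event, this is at most $T^{-1+o(1)}$. Hence $T^{-N}\|x_T\|\to\infty$ in probability. A subsequence tends to infinity almost surely, which gives the last assertion. □

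**Remark 4.2 (The hypothesis on the iterates)** *Every power tuning which satisfies (5) with $\sigma<1$ satisfies (ii). An example is $\beta=1/(m+3)$, $\sigma=1-\beta/2$. It satisfies (5) even with $m+1$ in place of $m$, that is, when the kernel also smooths in $\zeta$. So the first inequality in hypothesis (24) of [BRS07] cannot be dropped, even for a Gaussian kernel, a strongly convex quadratic cost and a subspace constraint.*

## 5. Conclusions

For $0<\alpha\le1$, $\alpha<m/2$, $p\ge4$ and large enough $B$, the best mean square convergence of Algorithm 3.1 over $\mathcal P(\alpha,\mu,L,B)$ has exponent $2r_*$. It is the nonparametric exponent in dimension $m(\kappa+3)^2/(8(\kappa+1))$. The power of $1/\varepsilon$ in the number of samples that guarantees an error $\varepsilon$ therefore grows linearly with the condition number.

The lower bound concerns the last iterate and the tunings of Definition 3.2. It uses unbounded constraint sets whose direction is discontinuous at one point. Theorem 3.1 also holds for $m/2\le\alpha\le1$ and for bounded constraint sets, but we do not know whether it is sharp in those cases.
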